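\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{O\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Risk}{\mathrm{Risk}}
\allowdisplaybreaks

\title{Competing with Unknown Canonical Models: Local Data versus Computation in Convex Personalized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

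\begin{document}
\maketitle

\begin{abstract}
Personalized federated learning is meant for clients that hold too little data to learn alone. The \texttt{PPFL} framework of Di et al.\ describes each client by a convex combination of $K$ shared canonical models, but its training guarantee is only approximate stationarity. We give a global guarantee for convex losses on the unit ball of $\R^d$. Suppose that stochastic gradients have second moment at most one in every direction and are bounded by one along the canonical models. For every fixed $\gamma>0$, our algorithm comes within $\eps$ of the average loss of the best $K$ canonical models with the best memberships. It uses $\poly(d,K,1/\eps)$ clients and time, and $O(\eps^{-2-\gamma}\log K)$ gradients per client. It needs no separation, pure clients or well-specified model. It is improper: it returns a personalization rule rather than canonical models. More generally, $O(pK^{2/p}/\eps^2)$ gradients per client suffice at cost $\poly(d,K)\,\eps^{-O(p)}$ for every even $p\ge4$, and $p\asymp\log K$ gives the optimal local sample size. We show that this trade-off is tight, up to the constant in the exponent of the cost, for statistical-query servers whose clients use gradient oracles with sub-Gaussian noise, when $p\ge16$, $\eps\le1/K$ and $K^{2/p}\gtrsim\log(1/\eps)$. In that model the optimal local sample size cannot be reached at polynomial cost, although polynomially many clients suffice for an unrestricted server.
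\end{abstract}

\section{Introduction}

Personalization is most valuable where local data are scarce. A client with a few dozen examples cannot fit a model with thousands of parameters. It may still learn well if the population tells it where to look. Federated learning (FL) allows a server to gather such information without collecting raw data \citep{mcmahan2017}.

\citet{di2023} propose a simple description of what a population can teach. In their framework, \texttt{PPFL}, the server holds canonical models $\Theta=[\theta_1,\dots,\theta_K]$, and client $i$ uses the model $\Theta c_i$ for a membership vector $c_i$ in the simplex $\Delta^K$. If $\Theta$ were known and the losses were convex, mirror descent would find an $\eps$-optimal membership from $O(\eps^{-2}\log K)$ bounded stochastic gradients \citep{nemirovski1983,juditsky2000}. A federation could then maintain a great many behavior patterns at almost no cost in local data.

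However, $\Theta$ has to be learned from the same data-poor clients, and the joint problem is non-convex. \citet{di2023} bound a stationarity measure, which says nothing about how good the personalized models are. This leaves a basic question open. \emph{Can an efficient method perform as well as the best canonical models, using no more local data than would be needed if they were known?} We show that it can come within any fixed power of $1/\eps$ of that amount. We also show that a server which only sees averages cannot close the remaining gap at polynomial cost.

\subsection{Related Work}

Three lines of work are closest to ours.

\textbf{Clustered FL.} Here every membership is a vertex of the simplex \citep{ghosh2020,mansour2020}. For separated mixtures of Gaussian linear regressions, \citet{kong2020a} need some clients with about $\sqrt K$ examples. \citet{kong2020b} reduce this to a small power of $K$ in polynomial time, and to polylogarithmic size in quasi-polynomial time. \citet{dkklp2025} obtain a similar trade-off in a list-decoding model. These methods recover parameters, which we do not attempt. They rely on a well-specified model with pure memberships. Reducing mixed memberships to clusters can require exponentially many clusters in $1/\eps^2$ (Proposition~\ref{prop:cluster}).

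\textbf{Shared representations and dictionaries.} A shared $K$-dimensional subspace can be learned efficiently in linear models \citep{collins2021,niu2024}, but each client must then fit $K$ free coefficients. \citet{maurer2013} show that a shared dictionary with $\ell_1$-bounded coefficients has a local statistical error of order $\sqrt{\log K/n}$ for $n$ examples. This is the closest statistical result to ours, and it concerns the global minimizer of a non-convex problem. The mixture method of \citet{marfoq2021}, like \texttt{PPFL}, has a stationarity guarantee. \citet{hazan2016} learn dictionaries improperly from fully observed vectors.

\textbf{Implicit moment tensors.} \citet{liu2022} and \citet{dk2024} handle moments of logarithmic order in polynomial time by building nested subspaces, that is, tensor trains \citep{oseledets2011}. See \citet{tuan2026} for a recent development and \citet{bakshi2025} for an agnostic quantum analogue. These works compress the moments of a fixed distribution or state. In our problem the observations are gradients along an adaptive path, and their distribution changes whenever the learned rule changes.

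To our knowledge, no earlier method combines three properties: a global guarantee for arbitrary mixed memberships, local sample size logarithmic in $K$, and running time polynomial in $d$, $K$ and $1/\eps$.

\subsection{Contribution}

Our server learns a polynomial of a client's gradient sequence in place of the canonical models. The client evaluates this polynomial one gradient at a time, and the partial evaluation tells it where to query next. The results are as follows.
\begin{itemize}
\item \textbf{A global guarantee in polynomial time.} For convex losses on the unit ball, under the moment conditions of Section~\ref{sec:analysis}, we match the best $K$ canonical models up to $\eps$. This takes $\poly(d,K,1/\eps)$ time and $O(\eps^{-2-\gamma}\log K)$ gradients per client for any fixed $\gamma>0$. The optimal $O(\eps^{-2}\log K)$ is reached in time $\poly(d)\,\eps^{-O(\log K)}$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}). Losses may be nonsmooth, and every client may have its own data distribution.
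\item \textbf{A matching lower bound.} For statistical-query servers and gradient-oracle clients with sub-Gaussian noise, our trade-off between local data and cost is tight up to the constant in the exponent, in the parameter range of Theorem~\ref{thm:lower}. The bound uses no complexity assumption.
\item \textbf{The role of stationarity.} With parameter mixing, a positive Laplacian penalty and a connected graph, every stationary point of the \texttt{PPFL} objective gives all clients the same model (Proposition~\ref{prop:collapse}). For smooth non-convex losses, our method gives a first-order guarantee against all admissible sets of $K$ canonical directions at once (Corollary~\ref{cor:nonconvex}).
\end{itemize}

Besides nested subspaces, the algorithm borrows several ideas. These are polynomial potentials for experts \citep{gentile2003}, the duality between betting reward and regret \citep{mcmahan2014}, the removal of constraints by \citet{cutkosky2018}, and online gradient ascent \citep{zinkevich2003}. Estimating a conditional mean's energy from two independent continuations comes from \citet{goldreich1989} and \citet{kushilevitz1993}. The lower bound combines the moment matching of \citet{dks2017} with the hidden directions familiar from oracle complexity \citep{nemirovski1983}.

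\section{Personalization with Unknown Canonical Models}

\subsection{Formulation of the Benchmark}

With the feature extractor held fixed, the parameter-mixing architecture of \citet{di2023} solves
\begin{equation}\label{eq:ppfl}
\min_{\Theta\in\R^{d\times K},\;c_1,\dots,c_M\in\Delta^K}\quad\sum_{i=1}^M\pi_if_i(\Theta c_i)+\frac\lambda2\sum_{i,i'}A_{ii'}\|c_i-c_{i'}\|^2,
\end{equation}
where $\pi_i$ are client weights and $A_{ii'}=A_{i'i}\ge0$ are affinities. The next observation explains why we look beyond stationarity. Proofs of all propositions are in Section~\ref{app:props}.

\begin{proposition}\label{prop:collapse}
Suppose that the $f_i$ are differentiable, $\lambda>0$, and the graph of positive affinities is connected. If no feasible direction has a negative derivative at a point of \eqref{eq:ppfl}, then $c_1=\dots=c_M$ at that point.
\end{proposition}

This does not prevent a finite training run from personalizing well. It shows that convergence to a stationary point cannot be the reason.

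We therefore compare losses directly. Clients $i$ are drawn independently from an arbitrary population. Client $i$ has a loss $f_i$ on the Euclidean unit ball $\B\subset\R^d$, with $\E|f_i(0)|<\infty$. It also has an oracle that returns a stochastic gradient $g$ at any $w\in\B$. Each call uses fresh randomness, so one call corresponds to one local example. For $K\ge2$ and $\theta_1,\dots,\theta_K\in\B$, define
\begin{equation}\label{eq:bench}
F(\Theta)=\E_i\Big[\min_{c\in\Delta^K}f_i(\Theta c)\Big].
\end{equation}
For a finite population with weights $\pi_i$, this is at most the objective in \eqref{eq:ppfl} for all memberships and all $\lambda\ge0$.

A \emph{rule} $\cA$ is a randomized procedure that calls one client's oracle and returns $\widehat w\in\B$. We write $\Risk(\cA)=\E f_i(\widehat w)$, where $i$ is a fresh client. The goal is to learn a rule with $\Risk(\cA)\le F(\Theta)+\eps$ without being given $\Theta$.

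This benchmark cannot be met by a clustering of polynomial size.

\begin{proposition}\label{prop:cluster}
Let $1\le r\le K=d$ be integers. There is a population of $1$-Lipschitz convex losses with $F(I)=0$ for which every assignment of clients to at most $\frac12(K/4r)^{r/2}$ shared models has average loss at least $1/(4\sqrt r)$.
\end{proposition}

\subsection{Examples with Different Canonical Models}

\subsubsection{Generalized Linear Models}
Let $f_i(w)=\E\,\ell(\ip wx,y)$, where $\ell$ is convex and $1$-Lipschitz in its first argument. The logistic, hinge and absolute losses are examples. The law of $(x,y)$ may depend on the client in any way subject to $\E xx^\top\preceq I$. Our guarantee then holds against all canonical models in $\B$ with bounded predictions, $|\ip{\theta_k}x|\le1$. Note that $\|x\|$ may be of order $\sqrt d$, so the usual bound for local stochastic gradient descent asks for $d/\eps^2$ examples.

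\subsubsection{Deep Neural Networks}
If the canonical models are output layers on a frozen extractor, the loss is convex and the main results apply under the moment conditions below. If they include hidden layers, we obtain the first-order statement of Corollary~\ref{cor:nonconvex} for smooth losses.

\section{Algorithm}

This section describes the algorithm and states its guarantees. Logarithms are natural. Running times refer to real arithmetic, with exact eigendecompositions and powers.

\subsection{Algorithm Design}

Fix an even degree $p\ge2$ and a local horizon $n\ge p$. If $\Theta$ were known, a client could steer by the potential $\sum_k\ip{\theta_k}{S}^p$, where $S$ is its accumulated negative gradient. Learning such a potential raises three difficulties. First, a learned polynomial need not be convex, so it cannot simply serve as a mirror map. Second, it has about $d^p$ coefficients. Third, changing the potential changes the gradients from which it is learned. We address these in turn, after fixing notation.

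\textbf{Polynomials of a gradient sequence.} For $z_1,\dots,z_n\in\R^d$, $0\le t\le n$ and $0\le q\le p$, let
\[
Y_{t,q}=(z_{t_1}\otimes\dots\otimes z_{t_q})_{t<t_1<\dots<t_q\le n}.
\]
This vector lies in the orthogonal sum $\cH_{t,q}$ of $\binom{n-t}q$ copies of $(\R^d)^{\otimes q}$. We have $Y_{t,0}=1$ and, for $t<n$ and $q\ge1$,
\begin{equation}\label{eq:rec}
Y_{t,q}=Y_{t+1,q}\oplus(z_{t+1}\otimes Y_{t+1,q-1}).
\end{equation}
A family of subspaces $V_{t,q}\subseteq\cH_{t,q}$ is \emph{nested} if $V_{t,0}=\R$ and, for $t<n$ and $q\ge1$,
\[
V_{t,q}\subseteq W_{t,q}:=V_{t+1,q}\oplus(\R^d\otimes V_{t+1,q-1}).
\]
We store an orthonormal basis of $V_{t,q}$ in the coordinates of $W_{t,q}$. Let $P_{t,q}$ and $\widetilde P_{t,q}$ be the orthogonal projections onto $V_{t,q}$ and $W_{t,q}$. By \eqref{eq:rec}, the coordinates of $P_{t,q}Y_{t,q}$ and $\widetilde P_{t,q}Y_{t,q}$ can be computed backward in $t$ without forming any vector of $\cH_{t,q}$.

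\textbf{The local rule.} A rule is specified by a nested family, a vector $\psi\in V_{0,p}$ with $\|\psi\|\le1$, and a scale $\kappa>0$. The client keeps a state $s_t\in V_t:=\bigoplus_qV_{t,q}$, starting from $s_0=\psi$. By nesting, $s_{t-1}$ splits as $(x_t,B_t)\in V_t\oplus(\R^d\otimes V_t)$, where $B_t$ is viewed as a matrix with $d$ rows. For $t=1,\dots,n$ the client computes
\begin{equation}\label{eq:bet}
\Phi_{t-1}=1+\|s_{t-1}\|^2,\qquad v_t=\frac\kappa p\,\Phi_{t-1}^{\frac1{2p}-1}B_tx_t,\qquad w_t=\frac{v_t}{\max\{1,\|v_t\|\}}.
\end{equation}
It obtains a gradient $g_t$ at $w_t$ and sets
\begin{equation}\label{eq:state}
z_t=-\tfrac12\big(g_t+\mathbf 1\{\|v_t\|>1\}\,w_t\big),\qquad s_t=x_t+B_t^\top z_t.
\end{equation}
The output is $\widehat w=\frac1n\sum_tw_t$. Each update substitutes one more argument into the polynomial, so $s_n=\ip\psi{Y_{0,p}}$. We attach to a completed run the payoff and weight
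\[
\Psi=(1+s_n^2)^{1/(2p)},\qquad h=\Psi^{1-p}\in(0,1].
\]
The vectors $v_t$ act as bets on $z_t$. They earn about $\kappa\Psi$ in expectation for every $\psi$, which removes the need for a convex potential.

\textbf{The server update.} The server moves $\psi$ toward $b=\E[hY_{0,p}]$. The weight $h$ emphasizes clients on which the current rule earns little. To compress $b$, the server uses the conditional mean of $hY_{t,q}$ given the client and its first $t$ gradients. Although $Y_{t,q}$ can have norm of order $d^{q/2}$, this conditional mean has a norm bound that does not involve $d$. Hence its second-moment matrix has few large eigenvalues. A client supplies an unbiased estimate of that matrix by finishing its run twice from step $t$. Finally, an online regret bound absorbs the change of distribution between rounds.

Algorithm~\ref{alg} gives the procedure. It uses a tail parameter $\beta\ge1$, a number $m$ of clients per average, and
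\begin{equation}\label{eq:params}
\begin{gathered}
N=(en/p)^p,\qquad J=\lceil16N\rceil,\qquad\delta=\frac1{4N},\qquad\eta=\frac1{2\sqrt{NJ}},\\
\varrho=(n/p)^{1/2}+\beta(n/p)^{1/p},\qquad\kappa=60\,p\varrho K^{1/p}.
\end{gathered}
\end{equation}

\begin{algorithm}[t]
\caption{Learning a personalization rule.}\label{alg}
\KwIn{$K$, $p$, $n$, $\beta$, $m$, and the parameters in \eqref{eq:params}.}
Set $\psi_1=0$, $V_{t,0}=\R$, and $V_{t,q}=\{0\}$ for $q\ge1$\;
\For{$j=1,\dots,J$}{
Store the rule $\cA_j$ given by $\psi_j$, $\kappa$ and the current subspaces\;
\For{$t=n-1,\dots,0$, and for each such $t$, $q=1,\dots,p$}{
Each of $m$ fresh clients runs $\cA_j$ for $t$ steps and then finishes the run twice, independently\;
It sends $XX'^\top$, where $X$ and $X'$ are the coordinates of $h\widetilde P_{t,q}Y_{t,q}$ in the two runs\;
The server averages and symmetrizes these matrices\;
It adds to $V_{t,q}$ the eigenvectors with eigenvalue at least $\delta^2/2$\;
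}
The server averages $hP_{0,p}Y_{0,p}$ over $m$ fresh clients running $\cA_j$, obtaining $\widehat b_j$\;
It sets $\psi_{j+1}$ to the projection of $\psi_j+\eta\widehat b_j$ onto the unit ball\;
}
\KwOut{the rule $\cA$ that draws $j$ uniformly from $\{1,\dots,J\}$ and runs $\cA_j$.}
\end{algorithm}

\subsection{Convergence Analysis}\label{sec:analysis}

The following conditions are required for every client $i$ and query point $w$. Expectations are over the oracle's answer $g$.

\begin{assumption}[Convexity and Unbiased Gradients]\label{as:convex}
The loss $f_i$ is convex, and $f_i(u)\ge f_i(w)+\ip{\E g}{u-w}$ for all $u\in\B$.
\end{assumption}

\begin{assumption}[Bounded Directional Second Moments]\label{as:second}
$\E gg^\top\preceq I$.
\end{assumption}

\begin{assumption}[Tails along the Canonical Models]\label{as:tail}
The matrix $\Theta$ has columns in $\B$, and $\E|\ip{\theta_k}g|^p\le\beta^p$ for every $k$.
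\end{assumption}

The last assumption restricts only the models that we compete with. It holds for all $p$ with $\beta=1$ when $\|\Theta^\top g\|_\infty\le1$, the usual condition for mirror descent on the simplex.

\begin{theorem}\label{thm:upper}
Let $p\ge2$ be even, $n\ge p$, $\beta\ge1$ and $\zeta\in(0,1)$. Under Assumptions~\ref{as:convex} and~\ref{as:second}, Algorithm~\ref{alg} with a suitable $m$ uses $\poly(d,(en/p)^p,1/\zeta)$ clients and time. Each training client makes at most $2n$ oracle calls, and the output rule makes $n$. With probability at least $1-\zeta$, simultaneously for every $\Theta$ satisfying Assumption~\ref{as:tail},
\[
\Risk(\cA)\le F(\Theta)+150\,K^{1/p}\Big[\Big(\frac pn\Big)^{1/2}+\beta\Big(\frac pn\Big)^{1-1/p}\Big].
\]
\end{theorem}

The proof is in Section~\ref{app:upper}. The degree of the polynomial cost bound is an absolute constant. In particular, the exponent of $d$ does not grow with $p$. From now on we fix $\zeta$.

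\begin{corollary}\label{cor:main}
Let $\eps\in(0,1/2]$, let $p\ge4$ be even, and let Assumptions~\ref{as:convex}--\ref{as:tail} hold with $\beta=\eps^{-1/2}$. Then $\Risk(\cA)\le F(\Theta)+\eps$ is achieved with probability $1-\zeta$ using
\[
O\big(pK^{2/p}/\eps^2\big)\text{ calls per client}\qquad\text{and}\qquad\poly(d,K)\,\eps^{-O(p)}\text{ clients and time}.
\]
In particular, the following are achievable against all $\Theta$ with columns in $\B$ and $\|\Theta^\top g\|_\infty\le1$.
\begin{enumerate}
\item[(a)] For $\gamma\in(0,1]$: $O(\gamma^{-1}\eps^{-2-\gamma}\log K)$ calls per client, with $\poly(d,1/\eps)\,K^{O(1/\gamma)}$ clients and time.
\item[(b)] $O(\eps^{-2}\log K)$ calls per client, with $\poly(d)\,\eps^{-O(\log K)}$ clients and time.
\end{enumerate}
\end{corollary}

\begin{remark}
Suppose that the variables $\ip{\theta_k}g$ are only sub-exponential with bounded parameter, as for least squares with bounded Gaussian covariances and noise after rescaling. By Bernstein's inequality, averaging $O(p)$ calls gives Assumption~\ref{as:tail} with $\beta=\sqrt2$. Averaging preserves Assumption~\ref{as:second}. Thus (a) and (b) hold with one more factor $p$ in the number of calls.
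\end{remark}

Applying the result to linearized losses gives a guarantee without convexity.

\begin{corollary}\label{cor:nonconvex}
Let each $f_i:\R^d\to\R$ have an $L$-Lipschitz gradient and an unbiased gradient oracle satisfying Assumption~\ref{as:second} on $\R^d$. Let $\E[f_i(0)-\inf f_i]\le\Delta_f$, and fix $\gamma\in(0,1]$. For $\eps\le1/2$, using $\poly(d,K,1/\eps,1+L\Delta_f)$ clients and time, and $O((1+L\Delta_f/\eps^2)\,\eps^{-2-\gamma}\log K)$ calls per client, one can learn a procedure with output $\widehat w\in\R^d$ such that, with probability $1-\zeta$,
\[
\E\max_{k}|\ip{\theta_k}{\nabla f_i(\widehat w)}|\le2\eps
\]
for all $\Theta$ with columns in $\B$ and $\|\Theta^\top g\|_\infty\le1$.
\end{corollary}

The maximum is inside the expectation, so every client may pick its own best direction.

\section{Lower Bounds}

This section asks whether parts (a) and (b) of Corollary~\ref{cor:main} can be combined. Call a population \emph{sub-Gaussian} if it satisfies Assumptions~\ref{as:convex} and~\ref{as:second} and $\E e^{\ip u{g-\E g}}\le e^{\|u\|^2/2}$ for all $u\in\R^d$. For such a population, every $\Theta$ with columns in $\B$ satisfies Assumption~\ref{as:tail} with $\beta=3\sqrt p$.

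\subsection{Unrestricted Servers}

Without computational limits, $\eps^{-2}\log K$ is the right local sample size, and polynomially many clients suffice. Part (a) below is the classical Fano argument. Part (b) uses exponential weights across tasks, in the spirit of \citet{alquier2017}.

\begin{proposition}\label{prop:stat}
(a) For $d=K\ge16$ and every $n$, there is a sub-Gaussian population with $\|g\|_\infty\le1$ on which every rule with $n$ calls has risk at least $F(I)+\frac18\min\{1,\sqrt{\log K/n}\}$.

(b) For sub-Gaussian populations and $\eps\le1$, a server with unlimited computation that sees individual messages from $\lceil Kd\log(3/\eps)\rceil$ clients, each making $n$ calls, can learn an $n$-call rule of expected risk at most $\inf_\Theta F(\Theta)+2\sqrt{(1+\log K)/n}+\eps$.
\end{proposition}

\subsection{Servers That See Averages}

We use the statistical-query model \citep{kearns1998}. A \emph{query} is a randomized procedure that makes at most $n$ adaptive calls to one client's oracle and returns a number in $[-1,1]$. The server receives its population mean up to an adversarial error of at most $\tau$. After at most $T$ adaptive queries, the server outputs a rule with at most $n$ calls. We call $\max\{T,1/\tau\}$ the \emph{cost}. No other limit is placed on computation. Algorithm~\ref{alg} can be implemented in this model, with $2n$ calls per client and cost $\poly(d,(en/p)^p)$; see Section~\ref{app:upper}.

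\begin{theorem}\label{thm:lower}
Let $p\ge16$ and $K\ge2$ be integers, let $0<\eps\le1/K$, and suppose that $K^{2/p}\ge2^{16}\log(1/\eps)$. There is a dimension $d\le\eps^{-3}$ with the following property. For every randomized statistical-query algorithm with
\[
n\le2^{-32}\,pK^{2/p}/\eps^2\qquad\text{and}\qquad\max\{T,1/\tau\}\le\eps^{-p/16},
\]
there are a sub-Gaussian population, a matrix $\Theta$ with $K$ columns in $\B$, and valid answers to the queries, such that the output rule satisfies $\E\,\Risk(\cA)\ge F(\Theta)+2\eps$.
\end{theorem}

The proof is in Section~\ref{app:lower}. Each loss is nonnegative except near the hidden canonical directions. A client has too few gradients to find such a direction, and the first $p$ moments of the underlying client parameter do not reveal one.

\begin{remark}\label{rem:tight}
Take the largest $n$ allowed in Theorem~\ref{thm:lower}. The hypotheses imply that $K^{1/p}\to\infty$ as $K\to\infty$, and that $p\le\log K$. So for large $K$, Corollary~\ref{cor:main} with degree $2p$ applies to all sub-Gaussian populations and uses fewer than $n$ calls. The optimal cost at this sample size, in dimensions $d\le\eps^{-3}$, is therefore $\eps^{-\Theta(p)}$.

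Now fix $p$ and set $\eps=1/K$. The theorem shows that every algorithm of cost $\poly(d,K,1/\eps)$ needs $\eps^{-2-\gamma}$ calls per client for some $\gamma>0$ and all large $K$. Corollary~\ref{cor:main} shows that every $\gamma>0$ is achieved by some such algorithm.
\end{remark}

\section{Conclusion}

For convex losses with suitably bounded gradient moments, the accuracy of the best canonical models is attainable in polynomial time with local data logarithmic in their number. This does not require the models or the memberships to be identifiable. For statistical-query servers, we determined the price of efficiency up to a constant in the exponent, in the range of Theorem~\ref{thm:lower}.

Several limitations remain. The learned rule has no membership vectors, so it gives up the interpretability that motivates \texttt{PPFL}. The polynomial cost has a large degree, and we make no claim of practical speed. The global guarantee does not cover a jointly trained extractor or the mixing of nonlinear predictions. The lower bound uses nonsmooth losses, black-box gradients, and clients that keep no state between queries. Whether smooth losses allow the optimal local sample size at polynomial cost is open.

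\newpage
\appendix
\renewcommand{\thesection}{O\arabic{section}}
\renewcommand{\theequation}{O\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first bound the risk of one rule in terms of its payoff. We then show that compression preserves the polynomial attached to every possible canonical model. The theorem follows from these facts and an online regret bound. Two auxiliary lemmas are proved afterward.

For a run of a fixed rule, let $\cF_t$ be generated by the client and $g_1,\dots,g_t$. Put $S=\sum_tz_t$ and $\bar z_t=\E[z_t\mid\cF_{t-1}]$. Minkowski's inequality applied to \eqref{eq:state} gives
\begin{equation}\label{eq:zmom}
\E[z_tz_t^\top\mid\cF_{t-1}]\preceq I,\qquad\E\big[|\ip{\theta_k}{z_t}|^p\mid\cF_{t-1}\big]\le\beta^p,
\end{equation}
where the second bound uses Assumption~\ref{as:tail} and $\beta\ge1$. We repeatedly use $\sum_{q\le p}\binom nq\le N$.

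\begin{lemma}\label{lem:bet}
Let $G=\max_k|\ip{\theta_k}S|$. Every rule of the form \eqref{eq:bet}--\eqref{eq:state} satisfies
\[
\Risk-F(\Theta)\le\frac2n\Big(\E G-\kappa\,\E\Psi+2^{1/(2p)}\kappa\Big).
\]
\end{lemma}

\begin{proof}
Let $\bar g_t=\E[g_t\mid\cF_{t-1}]$, so that $\|\bar g_t\|\le1$. For $u\in\B$ we claim that
\[
\ip{\bar g_t}{w_t-u}\le2\ip{\bar z_t}{u-v_t}.
\]
If $\|v_t\|\le1$, the two sides are equal. Otherwise the right side minus the left side is
\[
\ip{\bar g_t}{v_t-w_t}+\ip{w_t}{v_t-u}\ge-(\|v_t\|-1)+(\|v_t\|-1)=0.
\]
Take $u=\Theta c_i$, where $c_i$ attains the minimum in \eqref{eq:bench}. This $u$ is $\cF_0$-measurable, so $\E\sum_t\ip{\bar z_t}u=\E\ip Su\le\E G$. Convexity now gives
\begin{equation}\label{eq:regret}
n\big(\Risk-F(\Theta)\big)\le2\,\E G-2\,\E\sum_t\ip{v_t}{\bar z_t}.
\end{equation}

We have $\Phi_{t-1}=1+\|x_t\|^2+\|B_t\|_F^2$, and \eqref{eq:zmom} gives $\E[\|B_t^\top z_t\|^2\mid\cF_{t-1}]\le\|B_t\|_F^2$. Hence
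\[
\E[\Phi_t\mid\cF_{t-1}]\le\Phi_{t-1}+2\ip{B_tx_t}{\bar z_t}.
\]
Since $2\|B_tx_t\|\le\Phi_{t-1}$, all $\Phi_t$ and $v_t$ are integrable. The tangent bound for the concave function $y\mapsto y^{1/(2p)}$ yields
\[
\kappa\,\E\big[\Phi_t^{1/(2p)}\mid\cF_{t-1}\big]\le\kappa\,\Phi_{t-1}^{1/(2p)}+\ip{v_t}{\bar z_t}.
\]
Sum over $t$, use $\Phi_0\le2$ and $\Phi_n^{1/(2p)}=\Psi$, and substitute into \eqref{eq:regret}.
\end{proof}

For $\theta\in\B$, let $U_{t,q}(\theta)$ be the value of $Y_{t,q}$ at $z_1=\dots=z_n=\theta$. Then $\|U_{t,q}(\theta)\|\le\sqrt N$. For the rule of a given round, define
\[
D_{t,q}=\E[hY_{t,q}\mid\cF_t],\qquad\Sigma_{t,q}=\E\big[\widetilde P_{t,q}D_{t,q}D_{t,q}^\top\widetilde P_{t,q}\big],\qquad b=\E D_{0,p}.
\]
The two continuations in Algorithm~\ref{alg} are independent and identically distributed given $\cF_t$. Therefore $\E XX'^\top=\Sigma_{t,q}$ in the coordinates of $W_{t,q}$.

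\begin{lemma}\label{lem:compress}
Suppose that in some round each $\Sigma_{t,q}$ is estimated within $\delta^2/4$ in operator norm. Then each $V_{t,q}$ gains at most $4N/\delta^2$ dimensions in that round, and afterward
\[
|\ip{U_{0,p}(\theta)}{(I-P_{0,p})b}|\le\delta N^{3/2}\qquad\text{for all }\theta\in\B.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:moment} and $0\le h\le1$ give $\|D_{t,q}\|\le\sqrt N$. So $\Sigma_{t,q}$ has trace at most $N$, and at most $4N/\delta^2$ of its eigenvalues are at least $\delta^2/4$. Weyl's inequality gives the bound on the dimension. Moreover, every unit vector $u\in W_{t,q}$ orthogonal to the updated $V_{t,q}$ satisfies
\begin{equation}\label{eq:discard}
\E\ip u{D_{t,q}}^2=u^\top\Sigma_{t,q}u\le\delta^2.
\end{equation}

Fix $\theta$ and let $E_{t,q}=\ip{U_{t,q}}{(I-P_{t,q})D_{t,q}}$. This is zero if $q=0$ or $t=n$. In the other cases, \eqref{eq:rec} gives
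\begin{align*}
U_{t,q}&=U_{t+1,q}\oplus(\theta\otimes U_{t+1,q-1}),\\
D_{t,q}&=\E\big[D_{t+1,q}\oplus(z_{t+1}\otimes D_{t+1,q-1})\mid\cF_t\big],\\
I-\widetilde P_{t,q}&=(I-P_{t+1,q})\oplus\big(I\otimes(I-P_{t+1,q-1})\big).
\end{align*}
Writing $I-P=(\widetilde P-P)+(I-\widetilde P)$, we obtain
\[
E_{t,q}=\ip{(\widetilde P_{t,q}-P_{t,q})U_{t,q}}{D_{t,q}}+\E\big[E_{t+1,q}+\ip\theta{z_{t+1}}E_{t+1,q-1}\mid\cF_t\big].
\]
The first term has $L^2$ norm at most $\delta\sqrt N$, by \eqref{eq:discard}. Conditional Cauchy--Schwarz and \eqref{eq:zmom} bound the $L^2$ norm of the second by $\|E_{t+1,q}\|_{L^2}+\|E_{t+1,q-1}\|_{L^2}$. Thus $y_{t,q}=\|E_{t,q}\|_{L^2}+\delta\sqrt N$ satisfies $y_{t,q}\le y_{t+1,q}+y_{t+1,q-1}$, with boundary values $\delta\sqrt N$. By Pascal's rule,
\[
y_{0,p}\le\delta\sqrt N\sum_{q\le p}\binom nq\le\delta N^{3/2}.
\]
The quantity in the lemma is $|\E E_{0,p}|\le y_{0,p}$.
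\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Estimation.} Let $d_*=64(d+1)N^3J$ and $\tau_0=\delta^2/(4d_*)$. As long as every scalar average is within $\tau_0$ of its mean, the dimension bound in Lemma~\ref{lem:compress} shows inductively that $\dim W_{t,q}\le d_*$. It follows that every matrix is estimated within $\delta^2/4$, and that $\|\widehat b_j-P^{(j)}b_j\|\le1/8$. Here $b_j$ is the vector $b$ for the rule $\cA_j$, and $P^{(j)}$ is $P_{0,p}$ at the end of round $j$.

There are then at most $J(np+1)d_*^2$ scalar averages. By Lemma~\ref{lem:moment} and the conditional independence of the two continuations, each averaged variable has second moment at most $N^2$. Apply Chebyshev's inequality conditionally on the earlier batches. With $m=\lceil J(np+1)d_*^2N^2/(\zeta\tau_0^2)\rceil$, all averages are accurate with probability at least $1-\zeta$. The server aborts if some dimension exceeds $d_*$. Since $n\le N$, the total cost is $\poly(d,N,1/\zeta)$. We work on the event of accuracy, which does not involve $\Theta$.

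\emph{Online regret.} Let $\bar U=\frac1{K\sqrt N}\sum_kU_{0,p}(\theta_k)$, so $\|\bar U\|\le1$. Also $\|\widehat b_j\|\le2\sqrt N$. Projection onto the unit ball is nonexpansive, so
\[
\|\psi_{j+1}-\bar U\|^2\le\|\psi_j-\bar U\|^2-2\eta\ip{\bar U-\psi_j}{\widehat b_j}+4N\eta^2.
\]
Summing gives $\frac1J\sum_j\ip{\bar U-\psi_j}{\widehat b_j}\le2\sqrt{N/J}\le\frac12$. The subspaces only grow, so $P^{(j)}\psi_j=\psi_j$. By Lemma~\ref{lem:compress},
\[
\ip{\bar U-\psi_j}{b_j-\widehat b_j}=\ip{\bar U}{(I-P^{(j)})b_j}+\ip{\bar U-\psi_j}{P^{(j)}b_j-\widehat b_j}\le\delta N+\tfrac14=\tfrac12.
\]
From now on, $\E$ refers to a run of the output rule, including its random index $j$. Since $hs_n\le\Psi$ and $\Psi\ge1$,
\begin{equation}\label{eq:ogd}
\E\big[h\ip{\bar U}{Y_{0,p}}\big]\le\E[hs_n]+1\le2\,\E\Psi.
\end{equation}

\emph{From the payoff to the risk.} Apply Lemma~\ref{lem:sym} to each $\theta_k$ and sum over $k$. Using \eqref{eq:ogd} and $\sqrt N\le(2\varrho)^p$, we get
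\[
\E[hG^p]\le K(2p)^p\big(2\sqrt N\,\E\Psi+(28\varrho)^p\big)\le K(60p\varrho)^p\,\E\Psi=\kappa^p\,\E\Psi.
\]
Because $h=\Psi^{1-p}$, H\"older's inequality gives
\[
\E G\le\big(\E[hG^p]\big)^{1/p}(\E\Psi)^{1-1/p}\le\kappa\,\E\Psi.
\]
Lemma~\ref{lem:bet}, averaged over $j$, now shows that $\Risk(\cA)-F(\Theta)\le2^{5/4}\kappa/n\le150K^{1/p}p\varrho/n$. This is the stated bound.
\end{proof}

For the statistical-query implementation, clip each averaged variable to $[-R_0,R_0]$, where $R_0=2N^2/\tau_0$, and divide it by $R_0$. Clipping changes the mean by at most $N^2/R_0=\tau_0/2$. So tolerance $\tau_0/(2R_0)$ guarantees the accuracy used above.

\begin{lemma}\label{lem:moment}
$\E[Y_{t,q}Y_{t,q}^\top\mid\cF_t]\preceq\binom{n-t}qI\preceq NI$.
\end{lemma}

\begin{proof}
The cases $q=0$ and $t=n$ are immediate. We proceed by backward induction on $t$. Split a unit vector as $(u,B)$ according to \eqref{eq:rec}. Its inner product with $Y_{t,q}$ is $\ip u{Y_{t+1,q}}+\ip{B^\top z_{t+1}}{Y_{t+1,q-1}}$. Condition first on $\cF_{t+1}$ and then use \eqref{eq:zmom}. The conditional $L^2$ norm is at most
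\[
\binom{n-t-1}q^{1/2}\|u\|+\binom{n-t-1}{q-1}^{1/2}\|B\|_F\le\binom{n-t}q^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sym}
Let $\theta\in\B$ satisfy the tail bound in \eqref{eq:zmom}. For every random variable $h\in[0,1]$,
\[
(2p)^{-p}\,\E\big[h|\ip\theta S|^p\big]\le\E\big[h\ip{U_{0,p}(\theta)}{Y_{0,p}}\big]+(28\varrho)^p.
\]
\end{lemma}

\begin{proof}
Put $a_t=\ip\theta{z_t}$, $\sigma=\sum_ta_t$ and $R=\max\{\|a\|_2/\sqrt p,\|a\|_\infty\}$. The inner product on the right is the elementary symmetric polynomial $e_p(a)$. We first prove the pointwise inequality
\begin{equation}\label{eq:esp}
(|\sigma|/2p)^p\le e_p(a)+(14R)^p.
\end{equation}
We may assume $R>0$ and, since $p$ is even, $\sigma\ge0$.

Suppose that $\sigma\le4pR$. For complex $y$ with $|y|=1/(4R)$,
\[
\prod_t|1+ya_t|\le\exp\big(|y|\sigma+|y|^2\|a\|_2^2/2\big)\le e^{33p/32}.
\]
Cauchy's estimate gives $|e_p|\le(4e^{33/32}R)^p\le(12R)^p$. The left side of \eqref{eq:esp} is at most $(2R)^p$, so \eqref{eq:esp} holds.

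Suppose instead that $\sigma>4pR$. We show by induction that $e_q\ge\frac\sigma{2p}e_{q-1}>0$ for $1\le q\le p$. For $l\ge2$ we have $|\sum_ta_t^l|\le pR^l$. Newton's identity and the induction hypothesis give
\[
qe_q=\sum_{l=1}^q(-1)^{l-1}e_{q-l}\sum_ta_t^l\ge e_{q-1}\Big(\sigma-pR\sum_{l\ge2}(2pR/\sigma)^{l-1}\Big)\ge\frac\sigma2e_{q-1}.
\]
Hence $e_p\ge(\sigma/2p)^p$, which completes the proof of \eqref{eq:esp}.

It remains to bound $\E R^p$. Write $a^2=(a_t^2)_t$ and $r=p/2$. For these nonnegative numbers,
\[
q\,e_q(a^2)\ge\big(\|a\|_2^2-(q-1)\|a\|_\infty^2\big)\,e_{q-1}(a^2).
\]
If $\|a\|_2^2\ge p\|a\|_\infty^2$, it follows that $r!\,e_r(a^2)\ge(\|a\|_2^2/2)^r=(p/2)^rR^p$. Otherwise $R^p\le\sum_t|a_t|^p$. Successive conditioning and \eqref{eq:zmom} give $\E\,e_r(a^2)\le\binom nr$. Therefore
\[
\E R^p\le(2n/p)^{p/2}+n\beta^p\le(2\varrho)^p.
\]
Multiply \eqref{eq:esp} by $h$ and take expectations.
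\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $n=\lceil300^2pK^{2/p}/\eps^2\rceil$. Since $p\ge4$ and $p/n\le\eps^2$, we have $\beta(p/n)^{1/2-1/p}\le1$. The excess risk is therefore at most $300K^{1/p}\sqrt{p/n}\le\eps$, and $N=K^2\eps^{-O(p)}$. For (a), take $p=2\lceil\log K/(\gamma\log(1/\eps))\rceil+2$. Then $K^{2/p}\le\eps^{-\gamma}$ and $\eps^{-p}\le K^{2/\gamma}\eps^{-4}$. For (b), take $p=2\lceil\log K\rceil+2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonconvex}]
Start from $w^0=0$ and train $Q=\lceil2L\Delta_f/\eps^2\rceil+1$ stages in sequence, each with failure probability $\zeta/Q$. At stage $r$, regard the pair $(i,w^r)$ as a client with the linear loss $u\mapsto\ip{\nabla f_i(w^r)}u$. A fresh client samples this pair by running the earlier stages. Corollary~\ref{cor:main}(a), applied with the $2K$ models $\pm\theta_k$, gives $u^r\in\B$ with
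\[
\E\ip{\nabla f_i(w^r)}{u^r}\le-\E\max_k|\ip{\theta_k}{\nabla f_i(w^r)}|+\eps.
\]
Set $w^{r+1}=w^r+(\eps/L)u^r$. By smoothness and telescoping, the average over $0\le r<Q$ of the expected maximum is at most $L\Delta_f/(\eps Q)+3\eps/2\le2\eps$. Output $w^r$ for a uniformly random $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct a distribution that looks Gaussian up to degree $p$ and use it to define a random population. We then show that any fixed query has nearly the same answer as in a reference experiment that does not involve $\Theta$.

Set
\[
\Lambda=\tfrac18\sqrt p\,K^{1/p},\qquad d=\big\lfloor(\Lambda/640\eps)^2\big\rfloor,\qquad\alpha=\Lambda/(8\sqrt d).
\]
The hypotheses give $K^{1/p}\ge200$, and so $K\ge10^7p^2K^{2/p}$. They also give $\sqrt d\ge\Lambda/(1000\eps)$. Direct substitution then yields
\begin{equation}\label{eq:sizes}
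\alpha\ge80\eps,\quad n\le d/64,\quad4K\Lambda^2\le d\le\eps^{-3},\quad4p\Lambda^4/d\le\eps,\quad e^{-\Lambda^2/1024}\le\eps^p.
\end{equation}

Let $H_j$ be the Hermite polynomials, orthonormal for $\mathcal N(0,1)$. We use two classical facts \citep{szego1975}. Gaussian quadrature with $p+1$ nodes $y_l\in[-2\sqrt p,2\sqrt p]$ and positive weights $\omega_l$ is exact up to degree $2p+1$. Mehler's formula gives
\begin{equation}\label{eq:mehler}
\sum_{j\ge0}t^jH_j(y)^2=(1-t^2)^{-1/2}e^{ty^2/(1+t)}\le2e^{ty^2},\qquad0\le t\le\tfrac12.
\end{equation}

\begin{lemma}\label{lem:match}
There is a finitely supported random variable $\xi\in[-\Lambda,\Lambda]$ with $\Pr(\xi=\Lambda)\ge1/K$ that has the following property. Let $\nu$ be the law of $(\xi+Z)/\sqrt2$, where $Z$ is an independent standard Gaussian, and let $\nu_j=\int H_j\,d\nu$. Then $\nu_1=\dots=\nu_p=0$, and
\begin{equation}\label{eq:chi}
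\sum_{j\ge0}\nu_j^2r^j\le2e^{r\Lambda^2/2},\qquad0\le r\le1.
\end{equation}
\end{lemma}

\begin{proof}
Give $\Lambda$ the mass $1/K$, and give $y_l$ the mass
\[
\omega_l\Big(1-\frac1K\sum_{j\le p}H_j(y_l)H_j(\Lambda)\Big).
\]
Applying \eqref{eq:mehler} with $t=1/4$ and with $t=p/\Lambda^2$ gives
\[
\sum_{j\le p}H_j(y_l)^2\le2(4e)^p,\qquad\sum_{j\le p}H_j(\Lambda)^2\le2(e\Lambda^2/p)^p.
\]
By Cauchy--Schwarz, the sum in the definition of the masses is at most $2(2e\Lambda/\sqrt p)^p\le K$ in absolute value. So the masses are nonnegative. Exactness of the quadrature shows that they sum to one and that $\E H_j(\xi)=0$ for $1\le j\le p$. Finally, $\nu_j=2^{-j/2}\E H_j(\xi)$. Jensen's inequality and \eqref{eq:mehler} with $t=r/2$ give \eqref{eq:chi}.
\end{proof}

\textbf{The population.} Let $\theta_1,\dots,\theta_{K-1}$ be a uniformly random orthonormal system in $\R^d$, and let $\theta_K=0$. A client is a vector $x\in\R^d$. Its coordinates along $\theta_1,\dots,\theta_{K-1}$ are independent with law $\nu$, and its component in the orthogonal complement is an independent standard Gaussian. Put $\mu=x/(2\sqrt d)$ if $\|x\|\le2\sqrt d$, and $\mu=0$ otherwise. The vector $x$ is a Gaussian vector with covariance at most $I$, plus a vector of norm at most $\Lambda\sqrt K\le\sqrt d/2$. Hence
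\begin{equation}\label{eq:clip}
\Pr\big(\|x\|>2\sqrt d\big)\le e^{-d/8}\le\eps^p.
\end{equation}
Define
\[
\varphi(w)=\max\big\{\ip uw:\ \|u\|\le1,\ \|\Theta^\top u\|_\infty\le\alpha\big\},\qquad f_x(w)=\tfrac14\big(\varphi(w)-\ip\mu w\big).
\]
Let $u(w)$ be the maximizer of least norm. The oracle returns $\frac14(u(w)-\mu+Z)$ with a fresh $Z\sim\mathcal N(0,I)$. This population is sub-Gaussian, and $f_x\ge-1/4$ on $\B$.

For each $k<K$, the event $\ip{\theta_k}x\ge\Lambda/\sqrt2$ has probability at least $1/(2K)$. So with probability at least $1-e^{-1/4}-\eps^p\ge1/5$, some $k$ has $\ip\mu{\theta_k}\ge2\alpha$, and then $f_x(\theta_k)\le-\alpha/4$. Every other client can use $\theta_K=0$. Thus, for every realization of $\Theta$,
\begin{equation}\label{eq:opt}
F(\Theta)\le-\alpha/20\le-4\eps.
\end{equation}

Call $w$ \emph{blind} if $\|\Theta^\top w\|_\infty\le\alpha\|w\|$. At a blind point, $u(w)=w/\|w\|$ (read as $0$ at $w=0$) and $f_x(w)\ge0$. In the \emph{ideal run} of a procedure, the oracle is replaced by $\frac14(w/\|w\|-x/(2\sqrt d)+Z)$. We couple the ideal and real runs by using the same $x$, the same noise and the same internal randomness.

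\begin{lemma}\label{lem:blind}
Fix a query or rule that does not depend on $\Theta$. With probability at least $1-\eps^{p/4}$ over $\Theta$ and the run, the real and ideal runs coincide and, in the case of a rule, the output is blind.
\end{lemma}

\begin{proof}
It suffices that $\|x\|\le2\sqrt d$ and that the at most $n+1$ points produced by the ideal run are blind. The ideal run is a function of the vectors $x/(2\sqrt d)-Z_t$, $t\le n$, and of internal randomness. Their normalized sum is $y=\sigma x+Z'$, where $\sigma^2=n/(4d)\le1/256$ and $Z'\sim\mathcal N(0,I)$. Their deviations from their average are independent of $(y,\Theta)$. So the run is a randomized function of $y$.

Fix $k<K$ and condition on the other columns of $\Theta$. Then $\theta_k$ is uniform on the unit sphere of a subspace $\mathcal E$ of dimension at least $d/2$. Consider the modified law in which $\ip{\theta_k}x$ is standard Gaussian. Under it, $y$ is independent of $\theta_k$. By concentration on the sphere, the probability that some point $w$ of the run has $|\ip{\theta_k}w|>\alpha\|w\|$ is at most
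\[
2(n+1)e^{-\alpha^2d/4}=2(n+1)e^{-\Lambda^2/256}.
\]
Now take the likelihood ratio of the true law of $(\theta_k,y)$ to the modified law. Its second moment is $\sum_j\nu_j^2r^j$ with $r=\sigma^2/(1+\sigma^2)$. By \eqref{eq:chi}, this is at most $2e^{\Lambda^2/512}$. Cauchy--Schwarz bounds the true probability of the same event by
\[
2\sqrt{n+1}\,e^{-\Lambda^2/1024}\le2\eps^{p-3/2}.
\]
Summing over $k$ and adding \eqref{eq:clip} gives at most $2\eps^{p-5/2}+\eps^p\le\eps^{p/4}$.
\end{proof}

\begin{lemma}\label{lem:query}
Fix a query. Let $q_\Theta$ be its true mean, and let $q_0$ be the mean of its ideal run when $x\sim\mathcal N(0,I)$. Then $\E_\Theta|q_\Theta-q_0|\le4\eps^{3p/16}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:blind}, replacing the real run by the ideal run costs at most $2\eps^{p/4}$. The conditional mean of the ideal output given $x$ is a fixed function with values in $[-1,1]$. We replace the $K-1$ non-Gaussian coordinates of $x$ by Gaussian ones, one at a time.

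At step $k$, condition on the other columns of $\Theta$, and define $\mathcal E$ as in the previous proof. Integrating out the component of $x$ orthogonal to $\mathcal E$ leaves a function $\chi:\mathcal E\to[-1,1]$ that does not depend on $\theta=\theta_k$. The change in the mean is $\ip\chi{L_\theta}$ in Gaussian $L^2$, where $L_\theta=\sum_{j>p}\nu_jH_j(\ip\theta\cdot)$. Let $s(\theta)$ be its sign. Let $\rho=\ip\theta{\theta'}$ for an independent copy $\theta'$. Since $\ip{L_\theta}{L_{\theta'}}=\sum_{j>p}\nu_j^2\rho^j$,
\[
\big(\E|\ip\chi{L_\theta}|\big)^2\le\big\|\E[s(\theta)L_\theta]\big\|_{L^2}^2\le\E\sum_{j>p}\nu_j^2|\rho|^j.
\]
Applying \eqref{eq:chi} with $r=\max\{|\rho|,\Lambda^{-2}\}$ bounds the last sum by $4(\Lambda^2|\rho|)^pe^{\Lambda^2|\rho|/2}$. The standard moment bounds on the sphere and \eqref{eq:sizes} give
\[
\E\rho^{2p}\le(4p/d)^p,\qquad\E e^{\Lambda^2|\rho|}\le2e^{\Lambda^4/d}\le4.
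\]
By Cauchy--Schwarz, the expectation of the sum is at most $8(4p\Lambda^4/d)^{p/2}\le8\eps^{p/2}$. So each replacement costs at most $3\eps^{p/4}$. The total is at most $(3K+2)\eps^{p/4}\le4\eps^{p/4-1}\le4\eps^{3p/16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Answer each query by $q_0$ if this value is within $\tau$ of $q_\Theta$, and by $q_\Theta$ otherwise. Fix the server's randomness. Consider the reference execution in which every answer is $q_0$. Its queries and its output rule do not depend on $\Theta$. By Lemma~\ref{lem:query} and Markov's inequality, the actual execution differs from it with probability at most
\[
4T\eps^{3p/16}/\tau\le4\eps^{p/16}\le4\eps.
\]
By Lemma~\ref{lem:blind}, the reference rule returns a blind point except with probability at most $\eps^{p/4}\le\eps$. The loss is nonnegative at blind points and at least $-1/4$ everywhere. Hence the risk, averaged over $\Theta$ and the server's randomness, is at least $-5\eps/4$. Some fixed $\Theta$ attains at least this average, and \eqref{eq:opt} completes the proof.
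\end{proof}

\section{Proof of Propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
Let $u=\mathbf 1/K$. For $0\le s<1$, put
\[
c_i(s)=(1-s)c_i+su,\qquad\theta_k(s)=\frac{\theta_k-s\Theta u}{1-s}.
\]
This path is feasible, and $\Theta(s)c_i(s)=\Theta c_i$. So the losses do not change, while the penalty is multiplied by $(1-s)^2$. The derivative of the objective at $s=0$ is minus twice the penalty. At a stationary point the penalty must therefore vanish. Connectivity gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cluster}]
A client is a uniformly random $r$-subset $\mathcal S$ of $\{1,\dots,K\}$, with loss $\|w-\mathbf 1_{\mathcal S}/r\|$. Clearly $F(I)=0$. If one model has loss below $1/(2\sqrt r)$ for both $\mathcal S$ and $\mathcal S'$, then $|\mathcal S\cap\mathcal S'|>r/2$. For fixed $\mathcal S$, this holds for at most a fraction $2^r(r/K)^{r/2}=(4r/K)^{r/2}$ of all $\mathcal S'$. So at least half of the clients have loss at least $1/(2\sqrt r)$.
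\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
(a) Let $a^2=\min\{1,\log K/(4n)\}$. A client is a uniformly random index $k$, with loss $-aw_k$. Its gradients have independent $\pm1$ coordinates and mean $-a\mathbf e_k$. From the output $\widehat w$, draw a guess that equals each index $l$ with probability at least $\widehat w_l^2$. One gradient has Kullback--Leibler divergence at most $a^2$ from the uniform law. Fano's inequality gives $\E\widehat w_k^2\le(na^2+\log2)/\log K\le1/2$. The excess risk is therefore at least $a(1-1/\sqrt2)\ge a/4$.

(b) Let $\mathcal N$ be an $\eps$-net of $\B$ of size at most $(3/\eps)^d$. The losses are $1$-Lipschitz, so restricting to $\Theta\in\mathcal N^K$ costs at most $\eps$. Let $M=\lceil Kd\log(3/\eps)\rceil$ and $a=\sqrt{(1+\log K)/n}$. The server keeps a law $\Pi_j$ on $\mathcal N^K$, initially uniform. Let $Q_j$ be the law of a uniformly chosen column of a matrix drawn from $\Pi_j$.

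At step $t$, client $j$ queries the mean $w_t$ of the law proportional to $\exp(-a\ip\theta{\sum_{l<t}g_l})\,Q_j(\theta)$. It outputs the average of its queries and sends $G_j=\sum_tg_t$. The server multiplies $\Pi_j(\Theta)$ by $\frac1K\sum_ke^{-a\ip{\theta_k}{G_j}}$ and divides by the normalizer $Z_j=\E_{\theta\sim Q_j}e^{-a\ip\theta{G_j}}$.

Write $\log Z_j$ as a sum over the $n$ local steps. Jensen's inequality, the sub-Gaussian bound and Hoeffding's lemma give
\[
\E\log Z_j\le-a\,\E\sum_t\ip{w_t}{g_t}+na^2.
\]
On the other hand, telescoping over clients shows that, for every $\Theta\in\mathcal N^K$ and the clients' optimal memberships $c_j$,
\[
\sum_{j\le M}\log Z_j\ge-\sum_{j\le M}\big(a\ip{\Theta c_j}{G_j}+\log K\big)-K\log|\mathcal N|.
\]
Combine these bounds with convexity and $K\log|\mathcal N|\le M$. The rule that uses $Q_j$ for a uniformly random $j$ has expected excess risk at most $a+(1+\log K)/(an)=2a$ against $\Theta$.
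\end{proof}

\end{document}
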